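\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{State Independent Utility:\\ an Integrability Theorem for Regular Consumption Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rules of consumption and investment in complete Brownian
markets, without assuming that the agent has preferences. Prices and
plans are bounded away from zero and infinity, and rules are
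\emph{regular}: every such plan is chosen at exactly one budget, which
depends boundedly and continuously on the plan. We prove that a regular
rule is independent of the time at which the agent entered the economy,
and cannot be made cheaper by predictable changes of sign of the
Brownian motion, if and only if it maximizes a concave differentiable
stochastic differential utility with a deterministic aggregator and a
deterministic, possibly singular, clock. The utility is given by a
formula and is unique up to an affine change at each date. Two stronger
notions of cost efficiency single out Uzawa utility and time-additive
utility. As an application, an agent who continually re-optimizes one of
Londo\~no's state dependent utilities is cost efficient exactly under
Londo\~no's homogeneity condition, and he is then a logarithmic investor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

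Since \citet{Merton71}, the theory of consumption and investment in
continuous time has started from a utility and derived a rule of
behavior. In complete markets the derivation is carried out by the
martingale method of \citet{Karatzas87} and \citet{Cox89}. The empirical
failures of time-additive utility led to wider classes of preferences,
among them the recursive utility of \citet{Kreps78} and its continuous
time form, the stochastic differential utility of \citet{Duffie92}.

\citet{Londono} proposed a different remedy. His agents evaluate
consumption at its market value, so their utilities depend on the state
through prices. He also put forward a principle that he calls
consistency: two agents of the same kind who have the same wealth and
face the same future should act alike, even if one of them entered the
economy earlier. Under a homogeneity condition he obtained a consistent
optimal rule in closed form. Agents of this type who keep revising their
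plans are the basis of the equilibrium theory in \citet{Londono26}.

Consistency is a property of behavior, and it makes sense for an agent
who maximizes nothing. It is therefore natural to ask how much room it
leaves. A consistent rule may react in a complicated way to the whole
future evolution of prices. It may be a rule of thumb, or the result of
continually re-optimizing a price dependent criterion. Can one obtain in
this way sensible behavior that no state independent utility produces?

In this paper we show that, for regular rules, one cannot. Regularity
(Condition~\ref{cond:regular}) says that each plan bounded away from
zero and infinity is chosen at exactly one budget, and that this budget
depends boundedly and continuously on the plan. By sensible we mean
only the following. If the signs of the Brownian increments are changed
predictably, a plan turns into another one with the same law and the
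same resolution of uncertainty, and we require that the new plan be no
cheaper than the chosen one. \emph{A regular rule is consistent and
passes this test if and only if it is the optimal rule of a concave
differentiable stochastic differential utility}
(Theorem~\ref{thm:main}). The aggregator is deterministic. It is
integrated against a deterministic clock, which may have a singular
part; this is the only departure from the equation of \citet{Duffie92},
and it cannot be avoided. If no plan with the same law is cheaper, the
utility is of Uzawa type, and if no plan with the same law at each date
is cheaper, it is time-additive (Theorem~\ref{thm:additive}). For the
re-optimizing agent, Londo\~no's homogeneity condition turns out to be
necessary and sufficient for passing the test
(Theorem~\ref{thm:londono}).

Recovering a utility from a demand is the classical problem of
integrability (\citet{Hurwicz71}). Cost efficiency is due to
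\citet{Dybvig88}, who related it to expected utility maximization in a
given market; see also \citet{Bernard15}. There the utility may change
with the market. The inverse problem for time-additive utility in a
given diffusion market is treated by \citet{He94} and \citet{Cox14}.
With finitely many states, \citet{Kubler14} characterize expected
utility demands, and \citet{Kubler20} give demand tests for two-period
Kreps--Porteus--Selden preferences. For the testable content of
recursive utility in discrete time see \citet{Epstein95} and
\citet{Kubler04}. As far as we know, stochastic differential utility has
not been characterized in terms of demand.

A second line of work starts from a time consistent functional and
represents it. Examples are \citet{Coquet02}, \citet{Kupper09} and,
recently, \citet{Bensaid26} for law invariant backward equations and
\citet{Beiglbock26} for risk measures in discrete time that depend only
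on the adapted law. Uzawa utility was derived from axioms on preferences
by \citet{Epstein83}. In our setting there is no functional or ordering
to begin with, and its existence is the main thing to be proved. The
idea of comparing decision problems by making them branches of a larger
one appears in \citet{Hammond88} and \citet{Border92}, and
\citet{Young87} showed that consistent rules of division maximize a
separable objective.

The reason behind the theorem is as follows. Suppose that two histories
lead to the same plan for the future but carry different state prices.
By consistency, discrepancies of this kind on disjoint time intervals
can be placed one after another in a single plan, where they multiply.
Since prices are bounded, the discrepancies are summable, and so they
vanish over short intervals. This defines a marginal utility of wealth
that depends only on the plan for the future, much as a bounded cocycle
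is a coboundary in the theorem of \citet{Gottschalk55}. Next, toss
several coins quickly to select one plan from a list. Adding one to a
binary number is a predictable change of signs, and it permutes the list
cyclically. Efficiency then gives the cyclical monotonicity of
\citet{Rockafellar66}, and hence a utility.

The paper is organized as follows. Section~\ref{sec:model} contains the
definitions and examples. In section~\ref{sec:cocycle} we construct the
marginal utility of a regular consistent rule. The main results are
stated and proved in section~\ref{sec:main}.

\section{The model}
\label{sec:model}

Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,T]$,
$d\geq1$, and let $\F_{s,t}$ be the completed $\sigma$-field generated by
its increments on $[s,t]$. Entering times range over $(0,T]$; we omit
$0$ so that every agent has a predecessor. Let $\kappa$ be Lebesgue
measure plus a unit mass at $T$. We denote by $\mathcal{L}_s$ the space
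of bounded $(\F_{s,t})_t$-progressive processes on $[s,T]$, modulo
$\kappa\otimes\PP$-null sets, and put
\[
\ip{p}{c}=\E\int_{[s,T]}p_tc_t\,\kappa(dt),\qquad
\K_s(K)=\{c\in\mathcal{L}_s\colon K^{-1}\leq c\leq K\}.
\]
Here $K\geq2$ is an integer, and $\K_s$ is the union of the sets
$\K_s(K)$. Each $\K_s(K)$ carries the separable topology of
$L^1(\kappa\otimes\PP)$. A \emph{plan} is an element $c\in\K_s$, where
$c_t$ is the rate of consumption for $t<T$ and $c_T$ is the terminal
wealth. A positive number also denotes the corresponding constant plan,
and $\chi$ denotes an indicator function.

For $s\leq t$, the \emph{continuation} $c^t$ of $c\in\mathcal{L}_s$ is
obtained by restricting $c$ to $[t,T]$ and freezing the increments of
$W$ on $[s,t]$. It is an $\F_{s,t}$-measurable random element of
$\mathcal{L}_t$. When $s$ is understood, $\E_t$ is the conditional
expectation given $\F_{s,t}$.

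In a complete market with state price density $H(s,t)$, an agent with
total wealth $x$ at time $s$ can finance $c$ if and only if
$\ip{p}{c}\leq1$, where $p=H(s,\cdot)/x$. The portfolio is then given by
martingale representation. We call $p$ a \emph{budget}, and we admit
every $p\in\K_s$. Budgets that are not semimartingales correspond to a
consumption good with a fluctuating spot price.

\begin{definition}
A \emph{rule} is a family $(\mathcal{R}_s)_{0<s\leq T}$ of sets of pairs
$(p,c)\in\K_s\times\K_s$ with $\ip{p}{c}=1$. If $(p,c)\in\mathcal{R}_s$
we say that $c$ is chosen at the budget $p$.
\end{definition}

Thus a rule sees the state through prices, as in \citet{Londono}, but no
form is prescribed for this dependence. We assume the following
throughout. It plays the role of the usual hypothesis that marginal
utility is positive and continuous on $(0,\infty)$.

\begin{condition}[Regularity]\label{cond:regular}
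Every $c\in\K_s$ is chosen at exactly one budget $\Pi_s(c)$. For every
$K$ there is $K'$, independent of $s$, such that $\Pi_s$ maps $\K_s(K)$
continuously into $\K_s(K')$.
\end{condition}

The deflated wealth at time $t$ of an agent who chooses $c$ at time $s$ is
\begin{equation}\label{eq:wealth}
X_{s,t}(c)=\ip{\Pi_s(c)^t}{c^t}=\E_t\int_{[t,T]}\Pi_s(c)_uc_u\,\kappa(du).
\end{equation}
It has a version that is continuous in $t$, and $X_{s,s}=1$. On
$\K_s(K)$ it lies between $1/(KK')$ and $(T+1)KK'$, and it is continuous
in probability as a function of $c$.

\begin{definition}
The rule is \emph{consistent} if, for all $s<t$ and $c\in\K_s$,
\[
\Pi_s(c)^t=X_{s,t}(c)\,\Pi_t(c^t)\qquad\text{a.s.}
\]
\end{definition}

In words, a newcomer who receives at time $t$ the wealth of the older
agent chooses the continuation of that agent's plan. Consistency implies
the cocycle identity
\begin{equation}\label{eq:cocycle}
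X_{r,t}(c)=X_{r,s}(c)\,X_{s,t}(c^s)\qquad\text{a.s.},\quad r\leq s\leq t.
\end{equation}

A \emph{change of signs} is given by times $s=t_0<\dots<t_l=T$ and
$\F_{s,t_{i-1}}$-measurable signs $\epsilon_i$. It replaces $W$ by the
Brownian motion $\tilde W$ with $d\tilde W=\epsilon_i\,dW$ on
$[t_{i-1},t_i]$, which generates the same filtration after $s$.

\begin{definition}
Consider the inequality $\ip{\Pi_s(c)}{\tilde c}\geq1$, for all $s$ and
$c\in\K_s$. The rule is
\begin{enumerate}
\item \emph{efficient} if it holds whenever $\tilde c=c(\tilde W)$ for a
change of signs;
\item \emph{efficient in law} if it holds whenever the paths of
$\tilde c\in\K_s$ and $c$ have the same law in $L^1(\kappa)$;
\item \emph{efficient date by date} if it holds whenever
$\tilde c\in\K_s$ and $\tilde c_t$ has the law of $c_t$ for
$\kappa$-a.e.\ $t$.
\end{enumerate}
\end{definition}

Each of these properties implies the preceding one.

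Next we describe the utilities. A \emph{clock} is a finite measure $\mu$
on $(0,T)$ that is at least Lebesgue measure. Let $m=du/d\mu\in[0,1]$,
and for $L>0$ put
\[
\psi_L(u;x,v)=L\Big(m(u)\,x^++\frac{v^+}{1+L\mu\{u\}}+v^-\Big).
\]
This function is sublinear in $(x,v)$ and nondecreasing in $L$.

\begin{definition}\label{def:utility}
A \emph{recursive utility} is a family of concave functions
$\U_s\colon\K_s\to\mathbb{R}$, $0<s\leq T$, with G\^ateaux gradients
$\nabla\U_s(c)\in\K_s$, for which there are a clock $\mu$ and a
deterministic Borel function $f$ with the following properties. For each
$K$, the function $f(u,\cdot,\cdot)$ is bounded, uniformly in $u$, on
\[
R_u(K)=[K^{-1},K]\times[\U_u(K^{-1}),\U_u(K)],
\]
and for some $L=L(K)$ it satisfies there
\begin{equation}\label{eq:lipschitz}
f(u,x',v')-f(u,x,v)\leq\psi_L(u;x'-x,v'-v).
\end{equation}
For each $c\in\K_s$, the process $V_t=\U_t(c^t)$ has a bounded
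left-continuous version, and
\begin{equation}\label{eq:sdu}
V_t=\E_t\Big[\U_T(c_T)+\int_{[t,T)}f(u,c_u,V_u)\,\mu(du)\Big],
\qquad s\leq t\leq T.
\end{equation}
\end{definition}

Inequality \eqref{eq:lipschitz} says that $f$ is locally Lipschitz and
nondecreasing in consumption, that it does not depend on consumption on
the singular part of the clock, and that the jump of $V$ at an atom is
an increasing bi-Lipschitz change of scale. When $\mu$ is Lebesgue
measure, \eqref{eq:sdu} is the equation of \citet{Duffie92}.

The \emph{optimal rule} of $(\U_s)$ chooses at each budget $p$ the
maximizers of $\U_s$ on $\{c\in\K_s\colon\ip{p}{c}\leq1\}$. Since $\K_s$
is open for the supremum norm, this rule is described by
\begin{equation}\label{eq:foc}
\Pi_s(c)=\nabla\U_s(c)/\ip{\nabla\U_s(c)}{c}.
\end{equation}

\begin{example}
Let $\mu$ be Lebesgue measure. Let $f$ be continuously differentiable on
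$[0,T]\times(0,\infty)\times\mathbb{R}$ and concave in $(x,v)$, with
$f_x>0$ and $f_v$ bounded, and let $\U_T$ be concave with a positive
derivative. The gradient at $t<T$ is $\exp(\int_s^tf_v\,du)f_x(t,c_t,V_t)$,
with $\U_T'(c_T)$ in place of $f_x$ at $T$ (\citet{Duffie94}). Hence the
optimal rule is regular.
\end{example}

\begin{example}\label{ex:atom}
Let $0<t_0<T$, and let $\phi$ be smooth, strictly concave and increasing
on $\mathbb{R}$. Put $\U_s(c)=\E\int_{[s,T]}\log c\,d\kappa$ for $s>t_0$, and
\[
\U_s(c)=\E\Big[\int_s^{t_0}\log c_u\,du
+\phi\Big(\E_{t_0}\int_{[t_0,T]}\log c\,d\kappa\Big)\Big]
\]
for $s\leq t_0$. This is a recursive utility with a regular optimal
rule. Its clock has a unit atom at $t_0$, where $f(t_0,x,v)=v-\phi^{-1}(v)$.
\end{example}

\begin{example}\label{ex:londono}
Let $(U_1,U_2)$ be a state preference structure in the sense of
\citet{Londono}. That is, $U_1$ is continuous on $[0,T]\times(0,\infty)$,
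and $U_1(t,\cdot)$ and $U_2$ have derivatives that decrease strictly and
continuously from $\infty$ to $0$. Let $I_1(t,\cdot)$ and $I_2$ be the
inverses of these derivatives, and
$\mathcal{X}(t,y)=I_2(y)+\int_t^TI_1(u,y)\,du$. Londo\~no's agent
maximizes the expected utility of $Hc$. If he enters at $t$ with wealth
$w$, he starts by consuming at the rate $I_1(t,\mathcal{X}^{-1}(t,w))$,
and he holds the growth optimal portfolio, so that his deflated wealth
has no martingale part.

Suppose that he solves this problem anew at every instant. His ratio of
consumption to wealth is then $k(t,c_t)$, where
$k(t,x)=x/\mathcal{X}(t,\partial_xU_1(t,x))$, and his deflated wealth
solves $dX=-kX\,dt$. This gives the \emph{re-optimizing rule}
\begin{equation}\label{eq:reopt}
\begin{gathered}
X_{s,t}(c)=\exp\Big(-\int_s^tk(u,c_u)\,du\Big),\\
\Pi_s(c)_t=X_{s,t}(c)\frac{k(t,c_t)}{c_t}\quad(t<T),\qquad
\Pi_s(c)_T=\frac{X_{s,T}(c)}{c_T}.
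\end{gathered}
\end{equation}
It is consistent, and it is regular because $k$ is positive and
continuous. Londo\~no's homogeneity condition requires that
$I_1(t,\mathcal{X}^{-1}(t,\cdot))$ and
$\mathcal{X}(s,\mathcal{X}^{-1}(t,\cdot))$ be linear. The first
requirement says that $k$ does not depend on $x$. It implies the second,
since then $\partial_t\mathcal{X}=-k\mathcal{X}$.
\end{example}

\section{A Cocycle approach}
\label{sec:cocycle}

In this section the rule is regular and consistent. Efficiency is not
used. We write $\osc_AY$ for the difference between the essential
supremum and the essential infimum of $Y$ on an event $A$ of positive
probability, and omit $A$ when it is the whole space. Passing to almost
surely convergent subsequences shows that
\begin{equation}\label{eq:lsc}
\osc_AY\leq\liminf_n\osc_{A_n}Y_n
\end{equation}
if $Y_n\to Y$ in probability and $\PP(A_n\triangle A)\to0$.

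\begin{proposition}\label{prop:twins}
For every $K$ there is a finite measure $\mu_K$ on $(0,T)$ with the
following property. If $s<t\leq T$, $c\in\K_s(K)$, and $c^t$ is constant
on an event $A\in\F_{s,t}$ of positive probability, then
\[
\osc_A\log X_{s,t}(c)\leq\mu_K[s,t).
\]
\end{proposition}

\begin{proof}
Let $\delta(s,t)$ be the supremum of the left side over all such pairs
$(c,A)$. It is bounded uniformly in $s$ and $t$. We first show that
\begin{equation}\label{eq:superadditive}
\delta(s,t)+\delta(s',T)\leq\delta(s,T),\qquad s<t<s'<T.
\end{equation}
Take a pair $(c,A)$ for $(s,t)$, with $c^t=b$ on $A$, and a pair
$(c',A')$ for $(s',T)$. Choose $B_n\in\F_{t,s'}$ of probability $1/n$.
Let $b_n$ be $b$ with its continuation at $s'$ replaced by $c'$ on $B_n$.
Let $c_n$ be $c$ with its continuation at $t$ replaced by $b_n$ on $A$.
On $A\cap B_n\cap A'$ the continuation of $c_n$ at $T$ is constant, and
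by \eqref{eq:cocycle}
\[
\log X_{s,T}(c_n)=\log X_{s,t}(c_n)+\log X_{t,s'}(b_n)+\log X_{s',T}(c').
\]
The three terms, with their respective events, are measurable for three
independent $\sigma$-fields. Their oscillations therefore add, and
\[
\delta(s,T)\geq\osc_A\log X_{s,t}(c_n)+\osc_{A'}\log X_{s',T}(c').
\]
Since $c_n\to c$ in $\K_s(K)$, \eqref{eq:lsc} gives \eqref{eq:superadditive}.

In particular $-\delta(\cdot,T)$ is nondecreasing and bounded on $(0,T)$.
Let $\mu_K$ be its Stieltjes measure. If $s<t'<s'<t$, then
\begin{equation}\label{eq:inner}
\delta(s,t')\leq\delta(s,T)-\delta(s',T)\leq\mu_K[s,s']\leq\mu_K[s,t).
\end{equation}

It remains to reach $t'=t$. Let $c^t=b$ on $A$. Choose $t_n\uparrow t$,
$s<t_n<t$, and $A_n\in\F_{s,t_n}$ with $\PP(A_n\triangle A)\to0$. Now let
$c_n$ agree with $c$, except that on $A_n$ it equals $1$ on $[t_n,t)$ and
$b$ afterwards. Then $c_n\to c$, so $X_{s,t_n}(c_n)\to X_{s,t}(c)$ in
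$L^1$ by \eqref{eq:wealth} and martingale convergence. The continuation
of $c_n$ at $t_n$ is constant on $A_n$. The result follows from
\eqref{eq:lsc} and \eqref{eq:inner}.
\end{proof}

We shall use lotteries over plans. Let $r<s$, $n=2^l$ with $l\geq1$, and
$b_0,\dots,b_{n-1}\in\K_s$. Divide $[r,s]$ into $l$ equal intervals. Let
$j_i$ be $1$ if the first coordinate of $W$ has a positive increment over
the $i$-th interval and $0$ otherwise, and put $J=\sum_i2^{i-1}j_i$. We
denote by
\[
[b_0,\dots,b_{n-1}]_r\in\K_r
\]
the plan that equals $1$ on $[r,s)$ and has continuation $b_J$ at $s$.

The next theorem is an Euler equation for an agent who need not maximize
anything. The number $\lambda_t(b)$ acts as the marginal utility of
wealth of an agent whose plan is $b$.

\begin{theorem}\label{thm:euler}
For a regular consistent rule, $X_{s,t}(1)$ is deterministic, and for
$b\in\K_t$ the limit
\begin{equation}\label{eq:q}
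q_t(b)=\lim_{r\uparrow t}\Big(\E\big[\log X_{r,t}([1,b]_r)\mid J=1\big]
-\E\big[\log X_{r,t}([1,b]_r)\mid J=0\big]\Big)
\end{equation}
exists. Put $\lambda_t=e^{q_t}/X_{t,T}(1)$ and $G_t=\lambda_t\Pi_t$. On
$\K_t(K)$ the function $\log\lambda_t$ is continuous, and bounded
uniformly in $t$. For $s<t$ and $c\in\K_s(K)$,
\begin{equation}\label{eq:euler}
G_s(c)^t=D_{s,t}(c)\,G_t(c^t),\qquad|\log D_{s,t}(c)|\leq3\mu_K[s,t),
\end{equation}
where $D_{s,t}(c)=\lambda_s(c)X_{s,t}(c)/\lambda_t(c^t)$. Moreover
$D_{s,t}(1)=1$.
\end{theorem}

\begin{proof}
By \eqref{eq:cocycle}, the continuous process $t\mapsto\log X_{s,t}(1)$
has independent increments. Such a process is Gaussian
(\citet[Theorem 13.4]{Kallenberg02}). Being bounded, it is deterministic.

Fix $t$ and $K$, and write $\rho(r)=\mu_K[r,t)$. Note that
$\rho(r)\to\rho(s)$ as $r\uparrow s$, and $\rho(t)=0$. Let $r<s$, and
take finitely many plans $c_i\in\K_{s_i}(K)$, $s\leq s_i<t$, whose
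continuations at $t$ take finitely many values. We claim that there are
constants $a_i$ and a single function $g$ such that
\begin{equation}\label{eq:compare}
|\log X_{s_i,t}(c_i)-a_i-g(c_i^t)|\leq\rho(r)/2\qquad\text{a.s., for all }i.
\end{equation}
Extend each $c_i$ by $1$ on $[s,s_i)$, and let $e\in\K_r(K)$ be a lottery
over these plans, repeated if necessary so that their number is a power
of two. Let $g(b)$ be the midpoint between the essential bounds of
$\log X_{r,t}(e)$ on $\{e^t=b\}$. Proposition~\ref{prop:twins} gives
$|\log X_{r,t}(e)-g(e^t)|\leq\rho(r)/2$. On a branch that selects $c_i$
we have $X_{r,t}(e)=X_{r,s_i}(e)X_{s_i,t}(c_i)$. By Fubini's theorem we
may freeze a history up to $s_i$ on that branch, and this gives
\eqref{eq:compare}.

Let $q_{r,t}(b)$ be the expression under the limit in \eqref{eq:q}. It is
continuous on $\K_t(K)$ and bounded by a constant depending only on $K$.
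If $[1,b]_{s'}$ is one of the plans in \eqref{eq:compare}, then
\begin{equation}\label{eq:qg}
|q_{s',t}(b)-g(b)+g(1)|\leq\rho(r).
\end{equation}
Taking two such plans, we find $|q_{s',t}(b)-q_{s'',t}(b)|\leq2\rho(r)$
for $s',s''\in(r,t)$. Hence the limit \eqref{eq:q} exists uniformly on
$\K_t(K)$. This proves the assertions about $\lambda_t$. Also $q_t(1)=0$
by \eqref{eq:qg}, and so $D_{s,t}(1)=1$.

Let $c\in\K_s(K)$ have a finitely valued continuation at $t$. Apply
\eqref{eq:compare} to $c$ together with the plans $[1,b]_{s'}$, where $b$
runs over the values of $c^t$. By \eqref{eq:qg},
$\osc(\log X_{s,t}(c)-q_{s',t}(c^t))\leq3\rho(r)$. Letting
$s'\uparrow t$ and $r\uparrow s$ we obtain
\begin{equation}\label{eq:oscD}
\osc\log D_{s,t}(c)\leq3\mu_K[s,t).
\end{equation}
Any continuation is an almost sure limit of finitely valued ones in
$\K_t(K)$. By continuity and \eqref{eq:lsc}, the bound \eqref{eq:oscD}
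holds for all $c\in\K_s(K)$.

Finally, $D$ satisfies the cocycle identity \eqref{eq:cocycle}. For
$e=[1,c]_r$, the variable $\log D_{r,t}(e)-\log D_{r,s}(e)$ therefore
equals $0$ on $\{J=0\}$ and $\log D_{s,t}(c)$ on $\{J=1\}$. Its
oscillation is at most $3\mu_K[r,t)+3\mu_K[r,s)$. Letting $r\uparrow s$
gives the inequality in \eqref{eq:euler}. The equality there is a
restatement of consistency.
\end{proof}

\section{Consumption and Portfolio Rationalization}
\label{sec:main}

\begin{problem}[Utility from consumption and investment]
Given a regular rule, decide whether it is the optimal rule of a
recursive utility, and if so find all such utilities.
\end{problem}

\begin{theorem}\label{thm:main}
A regular rule is consistent and efficient if and only if it is the
optimal rule of a recursive utility in the sense of
Definition~\ref{def:utility}. One such utility is
\begin{equation}\label{eq:formula}
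\U_t(c)=\int_0^1\ip{G_t(1+z(c-1))}{c-1}\,dz,
\end{equation}
with $G_t$ as in Theorem~\ref{thm:euler}. Any other has the form
$a_1(t)\,\U_t+a_2(t)$ with deterministic $a_1>0$ and $a_2$.
\end{theorem}

\begin{proof}
In Steps 1 to 4 the rule is consistent and efficient.

\emph{Step 1. Existence of a utility.}
Let $b_0,\dots,b_{n-1}\in\K_t$, $n=2^l$, and put $b_n=b_0$ and
$e=[b_0,\dots,b_{n-1}]_r$. Reverse the sign of $W$ on the first of the
$l$ intervals, reverse it on the $i$-th exactly when
$j_1=\dots=j_{i-1}=1$, and keep it after $t$. This change of signs
replaces $J$ by $J+1$ modulo $n$. Efficiency and \eqref{eq:euler} give
\[
0\leq\ip{G_r(e)}{e(\tilde W)-e}
=\E\big[D_{r,t}(e)\ip{G_t(b_J)}{b_{J+1}-b_J}\big].
\]
As $r\uparrow t$, $D_{r,t}(e)\to1$ uniformly. Therefore
\begin{equation}\label{eq:cyclic}
\sum_{j=0}^{n-1}\ip{G_t(b_j)}{b_{j+1}-b_j}\geq0.
\end{equation}
Repeating a plan does not change this sum, so \eqref{eq:cyclic} holds for
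cycles of any length. Following \citet{Rockafellar66}, let $\U_t(b)$ be
the infimum of the same sums over finite chains from $b_0=1$ to $b_n=b$.
By \eqref{eq:cyclic} it is finite and $\U_t(1)=0$, and by construction
\[
\U_t(b')\leq\U_t(b)+\ip{G_t(b)}{b'-b},\qquad b,b'\in\K_t.
\]
Thus $\U_t$ is concave, strictly increasing, and continuous on each
$\K_t(K)$. Since $G_t$ is continuous, $\nabla\U_t=G_t$, and $\U_t$ is
continuously differentiable on finite dimensional sections of $\K_t$.
This proves \eqref{eq:foc} and \eqref{eq:formula}.

\emph{Step 2. The drift of the utility process.}
Take the clock
\[
\mu=du+\sum_K2^{-K}\frac{\mu_K}{1+\mu_K(0,T)}
\]
and fix $s<T$. Say that a bounded process $Y$ has \emph{rate} $F$ if $F$
is bounded and progressive and $Y_t=\E_t[Y_T+\int_{[t,T)}F\,d\mu]$ for
all $t\in[s,T]$. We then use the left-continuous version of $Y$. The rate
is unique $\mu\otimes\PP$-a.e., because a Brownian martingale of finite
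variation is constant.

Let $c\in\K_s(K)$ and $Z_t=1/D_{s,t}(c)$. The cocycle identity and
\eqref{eq:euler} give $|\log Z_t-\log Z_{t'}|\leq3\mu_K[t',t)$ for
$t'<t$. Hence $Z$ has a left-continuous version with
\begin{equation}\label{eq:Z}
Z_t=1-\int_{[s,t)}\beta_uZ_u\,\mu(du),\qquad
-L\leq\beta_u\leq\frac{L}{1+L\mu\{u\}},
\end{equation}
where $\beta$ is progressive. It suffices to take $L$ so large that
$3\mu_K\leq L\mu$ and $e^{3\mu_K\{u\}}\leq1+L\mu\{u\}$ for all $u$. For
$h\in\mathcal{L}_s$, equation \eqref{eq:euler} gives
\[
Y_t:=\ip{G_t(c^t)}{h^t}=Z_t\,\E_t\int_{[t,T]}G_s(c)_uh_u\,\kappa(du).
\]
The second factor is a bounded continuous semimartingale. Integrating by
parts, we find that $Y$ has rate $mZG_s(c)h+\beta Y$. Enlarge $L=L(K)$
so that $ZG_s(c)\leq L$. Then this rate is at most $\psi_L(u;h_u,Y_u)$.

Write $V_t(c)=\U_t(c^t)$. Let $c,c'\in\K_s(K)$ and $h=c'-c$, and let
$Y^z$ be the above process for the plan $c+zh$. Then
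$V_t(c')-V_t(c)=\int_0^1Y_t^z\,dz$, and the integrand is bounded and
continuous in $z$. The Riemann sums of this integral have uniformly
bounded rates. A weak limit of these rates in $L^2(\mu\otimes\PP)$ is a
rate for $V(c')-V(c)$. Since $V(1)=0$, every $V(c)$ has a rate $F(c)$,
bounded by a constant that depends only on $K$. The upper bounds pass to
the limit as well: for $\mu$-a.e.\ $u$, almost surely,
\begin{equation}\label{eq:segment}
F_u(c')-F_u(c)\leq\int_0^1\psi_L\Big(u;h_u,\frac{d}{dz}\U_u(c^u+zh^u)\Big)dz.
\end{equation}

\emph{Step 3. The rate depends only on consumption and utility.}
We claim that, with $L$ now the constant of Step 2 for $2K^3$,
\begin{equation}\label{eq:rate}
F_u(c')-F_u(c)\leq\psi_L\big(u;c'_u-c_u,V_u(c')-V_u(c)\big)
\qquad\mu\otimes\PP\text{-a.e.}
\end{equation}
To see this we replace the segment in \eqref{eq:segment} by a curve along
which utility is affine. Put $y_*=1/(2K^2)$. For rational $t\in(s,T)$,
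$z\in[0,1]$ and $y\in[y_*,1]$, let $c(z,y)\in\K_s(2K^3)$ be the plan
$c+zh$ multiplied by $y$ on $[t,T]$. Apply \eqref{eq:segment} to the
countably many pairs of these plans with rational parameters. Fix $u$ and
a history up to $u$ outside the exceptional sets. By continuity and
strict monotonicity of $\U_u$, there is a rational $t\in(u,T)$ with
\[
\U_u\big(K\chi_{[u,t)}+(2K)^{-1}\chi_{[t,T]}\big)<\U_u(K^{-1}).
\]
For this $t$ put $\varphi(z,y)=\U_u(c(z,y)^u)$ and
$v(z)=(1-z)V_u(c)+zV_u(c')$. Monotonicity and concavity give
$\varphi(z,y_*)<v(z)\leq\varphi(z,1)$. Since $\varphi$ is of class $C^1$
and $\partial_y\varphi>0$, there is a $C^1$ function $y(z)\in(y_*,1]$
with $\varphi(z,y(z))=v(z)$ and $y(0)=y(1)=1$.

Choose rationals $y_i\in[y_*,1]$ within $n^{-2}$ of $y(i/n)$, with
$y_0=y_n=1$. Add the inequalities \eqref{eq:segment} along the polygon
with vertices $c(i/n,y_i)$, $0\leq i\leq n$. The left sides add up to
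$F_u(c')-F_u(c)$. On each side of the polygon, consumption at $u$ changes
by $h_u/n$. The continuations of the polygons lie in a fixed finite
dimensional space. They converge to the curve $z\mapsto c(z,y(z))^u$
uniformly, together with their velocities. Hence the derivative of $\U_u$
along them tends uniformly to $v(1)-v(0)$. As $\psi_L$ is positively
homogeneous, \eqref{eq:rate} follows.

\emph{Step 4. The aggregator.}
Let $\mathcal{E}(K)$ be the countable set of deterministic plans
$x\chi_{(0,t)}+y\chi_{[t,T]}$ with rational $x,y\in[K^{-1},K]$ and
rational $t\in(0,T)$. For such a plan $e$ the process $V(e)$ is
deterministic, so $F(e)$ is deterministic and does not depend on $s$.
Outside a $\mu$-null Borel set of times, on which we put $f=0$, the
bounds on $F$ and the inequalities \eqref{eq:rate} hold for all plans in
$\mathcal{E}(K)$ and all $K$. Letting $t\downarrow u$ shows that the
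points $(e_u,V_u(e))$, $e\in\mathcal{E}(K)$, are dense in $R_u(K)$.
Define on $R_u(K)$
\[
f(u,x,v)=\inf_{e\in\mathcal{E}(K)}
\big\{F_u(e)+\psi_L(u;x-e_u,v-V_u(e))\big\}.
\]
This function is Borel and satisfies \eqref{eq:lipschitz}. It equals
$F_u(e)$ at $(e_u,V_u(e))$. By density it is bounded, and the definitions
for different $K$ agree. For any $c\in\K_s(K)$, apply \eqref{eq:rate} in
both directions to $c$ and each $e\in\mathcal{E}(K)$. Density then gives
$F_u(c)=f(u,c_u,V_u(c))$ a.e., which is \eqref{eq:sdu}.

\emph{Step 5. The converse and uniqueness.}
Now let the rule be optimal for an arbitrary recursive utility $(\U_s)$.
Let $V,V'$ solve \eqref{eq:sdu} for two plans that agree on $[s,t)$, with
consumption and utility in the rectangles $R_u(2K)$. On $[s,t)$ the rate
of $V'-V$ is $\beta(V'-V)$, where by \eqref{eq:lipschitz} the difference
quotient $\beta$ obeys the bounds in \eqref{eq:Z}. Define $Z$ by
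\eqref{eq:Z}. Then $(V'-V)/Z$ is a martingale on $[s,t]$, so
\begin{equation}\label{eq:linear}
V'_s-V_s=\E\big[(V'_t-V_t)/Z_t\big],\qquad
|\log Z_t|\leq\varepsilon:=L\mu[s,t).
\end{equation}

Let $c\in\K_s(K)$ and $\tilde c=c(\tilde W)$. The utility process of $c$,
evaluated at $\tilde W$, solves \eqref{eq:sdu} for $\tilde c$. Thus
$\U_s(\tilde c)=\U_s(c)$ by \eqref{eq:linear} with $t=T$. Concavity gives
$\ip{\nabla\U_s(c)}{\tilde c-c}\geq0$, and the rule is efficient.

For $A\in\F_{s,t}$ and $h\in\mathcal{L}_t$, apply \eqref{eq:linear} to $c$
and $c+\eta\chi_Ah$, with $h=0$ before $t$. Divide by $\eta$ and let
$\eta\downarrow0$; the quotients are bounded by concavity. As $A$ is
arbitrary, almost surely
\[
\ip{\nabla\U_s(c)^t}{h}\leq e^{\varepsilon}\ip{\nabla\U_t(c^t)}{h}^+
-e^{-\varepsilon}\ip{\nabla\U_t(c^t)}{h}^-.
\]
This holds simultaneously for a countable $L^1$-dense set of $h$, and
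therefore for all $h$. The first linear functional thus vanishes on the
kernel of the second, and
\[
\nabla\U_s(c)^t=D\,\nabla\U_t(c^t),\qquad|\log D|\leq L\mu[s,t).
\]
By \eqref{eq:foc} the rule is consistent. Write
$\nabla\U_t=\tilde\lambda_t\Pi_t$. The last display says that
$X_{s,t}(c)=D\tilde\lambda_t(c^t)/\tilde\lambda_s(c)$. Substituting in
\eqref{eq:q} gives $e^{q_t}=\tilde\lambda_t/\tilde\lambda_t(1)$. So
$\nabla\U_t$ is a constant multiple of $G_t$, which proves uniqueness.
\end{proof}

\begin{remark}
The clock cannot always be Lebesgue measure. If it has no atoms, then
$t\mapsto\U_t(y)$ is continuous for each constant plan $y$. In
Example~\ref{ex:atom}, uniqueness would then make $\U_{t_0}(y)$ a limit
of affine functions of $\log y$, which it is not.
\end{remark}

\begin{remark}
The bound in Condition~\ref{cond:regular} is a substantive hypothesis,
since Proposition~\ref{prop:twins} rests on it. Aggregators that depend
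on the volatility of utility, as in \citet{Lazrak03}, have gradients that
contain a stochastic exponential. These are in general unbounded, and
such utilities are then outside the theorem.

The conclusion does pass to limits of bounded markets. Extend $\U_s$ to
nonnegative integrable plans as
$\inf_{b\in\K_s}\{\U_s(b)+\ip{G_s(b)}{c-b}\}$, which is upper
semicontinuous in $L^1$. Suppose that $c_n$ is chosen at $p_n$, and that
$p_n\to p$ and $c_n\to c$ in $L^1$, with limits that may be unbounded.
Then $\ip{p}{c}\leq1$ by Fatou's lemma. Moreover
$\U_s(c)\geq\limsup\U_s(c_n)\geq\U_s(b)$ for every $b\in\K_s$ with
$\ip{p}{b}<1$.
\end{remark}

We now turn to the two stronger notions of efficiency.

\begin{theorem}\label{thm:additive}
A regular consistent rule is efficient in law if and only if it is the
optimal rule of a recursive utility of the Uzawa form
\begin{equation}\label{eq:uzawa}
\U_s(c)=\E\Big[\int_s^Te^{-\int_s^t\gamma(u,c_u)du}\,U(t,c_t)\,dt
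+e^{-\int_s^T\gamma(u,c_u)du}\,\U_T(c_T)\Big],
\end{equation}
where $U$ and $\gamma$ are deterministic Borel functions, bounded on each
set $(0,T)\times[K^{-1},K]$. It is efficient date by date if and only if
this holds with $\gamma=0$.
\end{theorem}

\begin{proof}
The utility \eqref{eq:uzawa} depends only on the law of the path, and
only on the laws at each date if $\gamma=0$. Both ``if'' statements
follow by concavity.

Assume that the rule is efficient in law, and let $\U_t$ and $f$ be as
constructed in Theorem~\ref{thm:main}. Suppose that $c$ is a constant on
$[s,t)$ and that $c^t=b$ on $A\in\F_{s,t}$. Take events $B,B'\subset A$
in $\F_{s,t}$ of equal probability. Let $c_\eta$ be $c$ with its
continuation multiplied by $1+\eta$ on $B$. Doing this on $B'$ instead
gives a plan with the same law, so
\[
\E\big[(\chi_{B'}-\chi_B)\ip{\Pi_s(c_\eta)^t}{b}\big]\geq0.
\]
Let $\eta\downarrow0$. Since $\F_{s,t}$ has no atoms, we conclude that
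\begin{equation}\label{eq:exact}
X_{s,t}(c)\text{ is constant on }A.
\end{equation}
If the rule is efficient date by date, the same argument applies to every
$c$. In that case $\mu_K=0$ for all $K$, and $D\equiv1$.

Fix rational $x>0$ and $t\in(0,T)$, and put
$e[y]=x\chi_{(0,t)}+y\chi_{[t,T]}$. By \eqref{eq:exact}, $D_{s,t}(e[y])$
is deterministic. We show that it does not depend on $y$. For $r<s<t$,
consider the plan that consumes $x$ from $r$ on, tosses a coin on
$[r,s]$, and continues at $s$ with $e[y]$ or with $e[1]$. By
\eqref{eq:exact}, its deflated wealth $X_{r,t}$ takes one value on each
branch. The ratio of the two values does not depend on $(r,s)$. Indeed,
the proof of \eqref{eq:compare} applies with $x$ in place of $1$ as the
consumption before $t$, and by \eqref{eq:exact} the error is zero.
Letting $r\uparrow s$ and using \eqref{eq:euler}, we see that the ratio is
\[
\frac{D_{s,t}(e[y])\,\lambda_t(y)}{D_{s,t}(e[1])\,\lambda_t(1)}.
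\]
Letting $s\uparrow t$ shows that it is also $\lambda_t(y)/\lambda_t(1)$.
Hence $d_s:=D_{s,t}(e[y])$ does not depend on $y$.

By \eqref{eq:euler}, $\partial_yV_u(e[y])=d_u\,\partial_y\U_t(y)$, so
\begin{equation}\label{eq:affine}
V_u(e[y])-V_u(e[1])=d_u\,\U_t(y),\qquad u\leq t.
\end{equation}
The left side is thus $\U_t(y)/\U_t(2)$ times its value for $y=2$, and
the same relation holds for the rates on $(0,t)$. Use this for rational
$y$. For $\mu$-a.e.\ $u<t$ it shows that $f(u,x,\cdot)$ is affine on the
range of $y\mapsto V_u(e[y])$. As $t\downarrow u$, these ranges cover any
interval $[\U_u(K^{-1}),\U_u(K)]$. By continuity in $x$, for
$\mu$-a.e.\ $u$ the function $f(u,x,v)$ is affine in $v$ for every $x$.

For $x=1$ we have $e[1]=1$ and $d_u=1$, so \eqref{eq:affine} gives
$f(u,1,\cdot)=0$. Then \eqref{eq:lipschitz} yields
$|f(u,x,v)|\leq Lm(u)|x-1|$ on $R_u(K)$. The singular part of the clock
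therefore disappears, and
\[
f(u,x,v)\,\mu(du)=\big(U(u,x)-\gamma(u,x)v\big)\,du.
\]
The bounds on $U$ and $\gamma$ follow by taking $v=0$ and $v=\U_u(K)$,
since $\U_u(K)\geq\ip{G_u(K)}{K-1}$ is bounded away from zero. Solving
the linear equation \eqref{eq:sdu} gives \eqref{eq:uzawa}. If
$D\equiv1$, the left side of \eqref{eq:affine} is constant in $u$. Then
$f$ does not depend on $v$, and $\gamma=0$.
\end{proof}

Finally we return to the model of \citet{Londono}. Say that a rule
\emph{holds the growth optimal portfolio} if
\[
X_{s,t}(c)+\int_s^t\Pi_s(c)_uc_u\,du=1\qquad\text{for all }s\leq t,\ c\in\K_s.
\]
In an It\^o market this says that the volatility of wealth is the market
price of risk, which is Londo\~no's portfolio formula in the absence of
income.

\begin{theorem}\label{thm:londono}
\begin{enumerate}
\item A regular, consistent and efficient rule holds the growth optimal
portfolio if and only if there is a function $\ell$ such that its utility
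satisfies $\U_t(ac)=\U_t(c)+\ell(t)\log a$ for all $t$, $c\in\K_t$ and
$a>0$.
\item The re-optimizing rule of Example~\ref{ex:londono} is efficient if
and only if $(U_1,U_2)$ satisfies the homogeneity condition. In that case
it is the optimal rule of
\begin{equation}\label{eq:log}
\E\Big[\int_s^Tk(t)e^{\int_t^Tk(u)du}\log c_t\,dt+\log c_T\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For the utility \eqref{eq:formula} we have
$a\,\partial_a\U_t(ac)=\lambda_t(ac)$. So the identity in the first part
says that each function $\lambda_t$ is constant. If the rule holds the
growth optimal portfolio, then $X_{r,t}\to1$ uniformly on $\K_r(K)$ as
$r\uparrow t$. Hence $q_t=0$ and $\lambda_t$ is constant. Conversely, if
each $\lambda_t$ is constant, then $X_{s,t}(c)=D_{s,t}(c)X_{s,t}(1)$.
Both factors have finite variation in $t$, the first by \eqref{eq:euler}
and the second by taking expectations in \eqref{eq:wealth}. The
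continuous martingale $X_{s,t}(c)+\int_s^t\Pi_s(c)_uc_u\,du$ then has
finite variation, so it is constant.

The re-optimizing rule holds the growth optimal portfolio. If it is
efficient, $\nabla\U_t$ is therefore a constant multiple of $\Pi_t$. Put
$\varphi(x,y)=\U_t(x\chi_{[t,T)}+y\chi_{\{T\}})$. By \eqref{eq:reopt},
$\partial_x\varphi$ does not depend on $y$. It follows that
\[
\partial_y\varphi=\frac{\lambda_t}{y}\exp\Big(-\int_t^Tk(u,x)\,du\Big)
\]
does not depend on $x$. Since $t$ is arbitrary and $k$ is continuous, $k$
does not depend on $x$, and this is the homogeneity condition.
Conversely, if $k=k(t)$, the budget in \eqref{eq:reopt} is proportional
to the gradient of \eqref{eq:log}, and the rule is efficient by
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
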